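# A Product Law for Mixing Truncated Positional Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph transformers are rarely given a complete positional encoding (PE). They receive a few Laplacian eigenspaces, a few walk matrices, or a few $k$-harmonic distances. Flora et al. (2026) recommend mixing these families, on the evidence of separating examples and experiments. We determine how much mixing helps. On connected bounded-degree graphs with $n$ vertices, $p$ eigenspaces, $w$ walk matrices and $h$ harmonic distances determine the heat kernel at all times, to small error, if and only if
$$(1+w)(1+h)(1+p+h)\gtrsim n,$$
up to logarithmic factors. Thus eigenspaces or walks alone need dimension $\Theta(n)$. Their mixture needs $\tilde\Theta(n^{1/2})$, as do harmonics with or without eigenspaces. Walks and harmonics together need $\tilde\Theta(n^{1/3})$, and no mixture of the three families does better. The lower bounds hold on unweighted cubic graphs, for transformers of any size with exact arithmetic. We also determine the dependence on the error, and show that exactly matching the complete encoding requires linear dimension for every mixture.

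## 1 Introduction

A graph transformer learns about the structure of its input through a positional encoding. Three standard families are the Laplacian eigenspace projections, the powers of the adjacency matrix, and the $k$-harmonic distances. In complete form each has $\Theta(n)$ channels per pair of vertices, so in practice each is truncated.

Flora et al. (2026) began the study of these truncations. They found graphs that one truncated family separates and another does not, and concluded that a limited budget should be spread over several families. Their experiments mostly support this. Walks with harmonics performed best, whereas eigenspaces with harmonics did no better than harmonics alone.

Separating examples do not measure the value of a mixture. It might repair a few special cases, or it might replace the complete encoding at far lower cost. To decide, we ask how well a mixture approximates the information in the complete encoding. That information is the heat kernel
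$$e^{-tL}(u,v)=\sum_i e^{-t\lambda_i}\Pi_i(u,v),\qquad t>0,$$
since this function of $t$ determines every pair $(\lambda_i,\Pi_i(u,v))$ with $\Pi_i(u,v)\ne0$. Unlike the projections, the heat kernel depends continuously on $L$, so it can sensibly be approximated. PageRank matrices, resistances and harmonic distances are obtained from it by integration.

### 1.1 Our Contributions

We show that the budgets of the three families *multiply*, and that the resulting product characterizes the power of a mixture (Theorem 4.3).

The reason is that each family resolves a range of diffusion lengths $\sqrt t$. Up to logarithms, walks resolve the lengths below $w$. Eigenspaces and harmonics together resolve the lengths above $n/((1+h)(1+p+h))$ (Theorem 4.1). The factor $1+p+h$ appears because $h$ harmonics also do the work of about $h$ eigenspaces.

Our main technical result is the converse (Theorem 4.2). For any length between the two ranges, we construct cubic graphs whose heat kernels differ at that length and which the whole mixture fails to distinguish. The difficulty is that harmonic distances are global rational numbers with many digits. All of them must match exactly, and there are no edge weights to adjust.

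The optimal dimension of all seven combinations of families follows (Corollary 4.4). So does the optimality, up to a constant factor, of the $2n$ harmonics used by Flora et al. to match the complete encoding (Corollary 4.5).

## 2 Related Work

**Expressivity of positional encodings.** Complete spectral and walk encodings were analyzed by Zhang et al. (2024), Black et al. (2024b) and Gai et al. (2025). The $k$-harmonic distances are due to Black et al. (2024a). The closest work is Flora et al. (2026). Their Theorems 4.1 and 4.2 give linear lower bounds for eigenspaces alone and walks alone, and their Theorem 4.6 states that $2n$ harmonics match the complete encoding. They give no bounds for mixtures.

**Combining filters.** Tsitsulin et al. (2018) use the heat trace as a graph descriptor, approximating it by Taylor expansion at small times and by extreme eigenvalues at large times. Geisler et al. (2024) prove that adding low eigenspaces to polynomial filters improves approximation bounds. Jin et al. (2023) and Li et al. (2026) prove lower bounds for estimating spectra from noisy moments or local access. Our lower bounds allow arbitrary nonlinear processing of exact, global encodings.

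**Techniques.** Our upper bounds adapt classical ideas:

- Chebyshev expansion by a random walk (Carne, 1985);
- approximation of the exponential by powers of one resolvent (Saff et al., 1976);
- annihilation of outlying eigenvalues (Axelsson & Lindskog, 1986);
- joint use of positive and negative matrix powers (Druskin & Knizhnerman, 1998).

The lower bound uses two-lifts (Bilu & Linial, 2006) that differ by one twist, in the manner of Cai et al. (1992). It also uses a matrix version of the pigeonhole argument for polynomials with small coefficients and a zero of high order (see Borwein et al., 1999).

## 3 Background

Graphs are simple and unweighted. Fix $\Delta\ge3$, and let $\mathcal G_n$ be the set of connected graphs with at most $n$ vertices and maximum degree at most $\Delta$. The Laplacian $L=D-A$ has distinct eigenvalues $0=\lambda_1<\lambda_2<\cdots\le2\Delta$, with projections $\Pi_i$. We write $\|\cdot\|$ for the operator norm. The positive constants $c,C$ depend at most on $\Delta$ and may change between occurrences.

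**Positional encodings.** The ***$j$-harmonic distance*** is defined by $H^j(u,v)^2=(1_u-1_v)^T(L^+)^j(1_u-1_v)$. The ***walk matrix*** is $W=\Delta I-L$, the adjacency matrix after padding all degrees to $\Delta$ with loops. The ***mixed encoding*** is
$$\psi_{p,w,h}(u,v)=\Big((\lambda_i,\Pi_i(u,v))_{1\le i\le p},\ (W^j(u,v))_{0\le j\le w},\ (H^j(u,v))_{1\le j\le h}\Big).$$
Missing eigenspaces are padded with zeros.

On $\Delta$-regular graphs $W=A$. Our lower bounds use cubic graphs, so they apply equally to powers of $A$, of $L$, or of the random walk matrix. On irregular graphs, our upper bounds refer to $W$.

**WL tests and readouts.** The ***$\psi$-WL test*** starts with a constant coloring and computes
$$\chi^{(k+1)}(v)=\{\!\!\{(\chi^{(k)}(u),\psi(u,v)):u\in V\}\!\!\}.$$
Two graphs are indistinguishable if their multisets of colors agree in every round. This test characterizes the distinguishing power of graph transformers using $\psi$ (Zhang et al., 2023; Black et al., 2024b). The test using all eigenspaces is called ***EP-WL***. Our encodings contain $W^0=I$, so $\chi^{(k+1)}(v)$ determines both $\chi^{(k)}(v)$ and the multiset of all colors in round $k$.

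A ***$\psi$-readout*** assigns to each graph the matrix
$$F_G(u,v)=F\big(\chi^{(k)}(u),\chi^{(k)}(v),\psi(u,v)\big),$$
for some fixed $k$ and some real function $F$. Every attention matrix of a transformer using $\psi$ on graphs without features has this form. Define
$$\operatorname{err}_n(\psi;t)=\inf_F\max_{G\in\mathcal G_n}\|F_G-e^{-tL_G}\|,\qquad \operatorname{err}_n(\psi)=\sup_{t>0}\operatorname{err}_n(\psi;t).$$
As usual in expressivity theory, these quantities measure available information. We make no claim about training or numerical conditioning.

## 4 Mixtures of Truncated Positional Encodings

### 4.1 The Scales That Each Family Resolves

**Theorem 4.1.** *There is a constant $C$ such that the following holds for $m\ge\max(1,\log n)$ and $t>0$. We have $\operatorname{err}_n(\psi_{p,w,h};t)\le e^{-m}$ under any one of these conditions:*

1. $p\ge\min\big(n,\ Cn\sqrt{m/t}\big)$;
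2. $w\ge\min\big(n,\ C(m+\sqrt{mt})\big)$;
3. $h\ge Cm$ *and* $h(p+h)\ge Cnm\min\big(1,\sqrt{m/t}\big)$.

*Three rounds of refinement suffice.*

The proof is in Appendix A. Under condition 3, the readout combines the powers of $L^+$ with coefficients found by least squares. This lets it suppress small eigenvalues that it was never given.

### 4.2 The Scales That No Mixture Resolves

**Theorem 4.2.** *There are absolute constants $\ell_0$ and $C$ with the following property. Let $m\ge1$, $\ell\ge\ell_0$ and $p,q\ge0$ be integers. Put $g=1+q\log((q+1)\ell)$ and $\psi=\psi_{p,\,m\ell,\,mq}$. There are connected cubic graphs $G_+,G_-$ with at most*
$$Cg\ell\,\big(m(q+1)+p\big)$$
*vertices, and times $t,t'\in[e^{-Cm}\ell^2,\ Cm\ell^2]$, such that:*

1. *$G_+$ and $G_-$ are indistinguishable by $\psi$-WL;*
2. *their heat traces $\operatorname{tr}e^{-tL}$ differ by at least $e^{-Cm}$;*
3. *every $\psi$-readout has $\|F_G-e^{-t'L_G}\|\ge e^{-Cm}$ on one of them.*

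Take $m=1$. For every $\ell\ge\ell_0$ with
$$w\le\ell\le\frac{cn}{(1+h)(1+p+h)\log n},$$
the encoding $\psi_{p,w,h}$ has constant error at some diffusion length of order $\ell$. So, up to logarithms, a mixture resolves only the ranges in Theorem 4.1. By part 2, it fails even at the graph-level task of estimating the heat trace.

The proof is in Appendix B. In electrical terms, we build a ring of Wheatstone bridges. Each bridge is balanced to order $q$ at frequency zero, which is all that the harmonics examine, but is unbalanced at frequency $\ell^{-2}$. The two graphs differ by a twist that can be detected only by going around the ring. Heat can do so, while the harmonics and short walks cannot.

### 4.3 The Product Law

Define the ***capacity*** of a mixture at accuracy $m$ by
$$\kappa_m=\frac{(m+w)(m+h)(m+p+h)}{m^2}.$$

**Theorem 4.3.** *There is a constant $C$ such that, for all integers $m,n\ge1$ and $p,w,h\ge0$:*

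- *(a) If $\log n\le m\le n$ and $\kappa_m\ge Cn$, then $\operatorname{err}_n(\psi_{p,w,h})\le e^{-m}$.*
- *(b) If $n\ge C\kappa_m\log(2\kappa_m/m)$, then $\operatorname{err}_n(\psi_{p,w,h})\ge e^{-Cm}$. Moreover, $\mathcal G_n$ contains two indistinguishable cubic graphs whose heat traces differ by at least $e^{-Cm}$ at some time. When $h=0$, the logarithm can be omitted.*

**Corollary 4.4.** *Give budget $k$ to each family in a chosen set and budget $0$ to the others. For large $n$ and $\log n\le m\le n$, the least $k$ achieving $\operatorname{err}_n\le e^{-m}$ satisfies the following bounds, up to constant factors.*

| Families | Lower bound | Upper bound |
|---|---|---|
| Projections alone, or walks alone | $n$ | $n$ |
| Projections + walks | $(nm)^{1/2}$ | $(nm)^{1/2}$ |
| Harmonics, with or without projections | $\big(nm/\log\frac{2n}m\big)^{1/2}$ | $(nm)^{1/2}$ |
| Walks + harmonics, with or without projections | $\big(nm^2/\log\frac{2n}m\big)^{1/3}$ | $(nm^2)^{1/3}$ |

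*The lower bounds hold throughout $C\le m\le n$.*

The exponents are therefore $1$, $1/2$ and $1/3$ for every error between a small constant and an inverse polynomial. At exponentially small error the advantage of mixing disappears.

**Corollary 4.5.** *There is $c>0$ such that, for all large $n$, two connected cubic graphs with at most $n$ vertices have different spectra but are indistinguishable by $\psi_{k,k,k}$-WL for $k=\lfloor cn\rfloor$. Hence no mixture of sublinear dimension is as strong as EP-WL.*

These three statements are proved in Appendix C.

## 5 Comparison with Experiments

Flora et al. (2026, Table 2) tested six combinations on ZINC-12k, each with eight channels.

| Encoding | Exponent in Corollary 4.4 | Reported test MAE |
|---|---|---|
| Projections | $1$ | $0.117\pm0.005$ |
| Walks | $1$ | $0.082\pm0.003$ |
| Projections + harmonics | $1/2$ | $0.078\pm0.002$ |
| Harmonics | $1/2$ | $0.076\pm0.006$ |
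| Projections + walks | $1/2$ | $0.075\pm0.005$ |
| Walks + harmonics | $1/3$ | $0.064\pm0.002$ |

A smaller exponent goes with a smaller mean error in every comparison. The one mixture that did not improve on both its parts is also the one whose exponent does not improve. This agreement is only suggestive: our bounds are asymptotic and worst-case, while ZINC graphs are small and irregular.

## 6 Conclusion

For approximating heat diffusion, mixing truncated PEs saves a polynomial factor in dimension. Up to logarithms, the best use of a budget is to split it evenly between walks and harmonics, which reduces storage from $n^3$ entries to $\tilde O(n^{7/3})$. The logarithm in Theorem 4.3(b) comes from a pigeonhole argument, and we do not know whether it is necessary.

## Appendix A. Approximating the Heat Kernel

### A.1 Preliminaries

Bounds of the following kind are standard (see Lyons & Oveis Gharan, 2018).

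**Lemma A.1.** *For $G\in\mathcal G_n$ and an integer $j\ge1$, at most $j$ eigenvalues of $L$, counted with multiplicity, lie below $(j/3n)^2$.*

*Proof.* We may assume $j<n$. Traversing a spanning tree gives a walk with at most $2n$ terms that visits every vertex and uses each edge at most twice. Cut it into at most $j$ segments of at most $\beta=\lceil2n/j\rceil\le3n/j$ terms each.

Suppose $f$ vanishes at the first vertex of every segment. By Cauchy–Schwarz, the sum of $f^2$ over a segment is at most $\beta^2/2$ times the sum of its squared increments. Thus $\|f\|^2\le\beta^2f^TLf$ on a subspace of codimension at most $j$. Apply the Courant–Fischer theorem. ∎

Below, $T_k$ is the Chebyshev polynomial of the first kind.

### A.2 Proof of Theorem 4.1

It suffices to obtain error $3e^{-m}$, since replacing $m$ by $m+2$ changes only $C$.

**Condition 1.** Output $\sum_{i\le p}e^{-t\lambda_i}\Pi_i$. This is exact if $p\ge n$. Otherwise Lemma A.1 bounds the error by $\exp(-tp^2/9n^2)$.

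**Condition 2.** If $w\ge n$, the colors of round two determine $\operatorname{tr}W^j$ for $j\le n$, and hence the spectrum. Polynomial interpolation then gives $e^{-tL}$ exactly.

Otherwise let $Z$ be the difference of two independent Poisson variables of mean $\Delta t/2$. We have $\mathbb E\cos(\theta Z)=e^{-\Delta t(1-\cos\theta)}$, and $W/\Delta$ has spectrum in $[-1,1]$. Therefore
$$e^{-tL}=\mathbb E\,T_{|Z|}(W/\Delta).$$
Discard the terms with $|Z|>w$. For $0<\theta\le1$, the error is at most
$$\Pr(|Z|>w)\le2\exp(\Delta t\theta^2-\theta w).$$
Take $\theta=\min(1,\sqrt{m/t})$.

**Condition 3.** Let $P$ project onto the eigenspaces of index greater than $\max(p,1)$. The matrix $e^{-tL}(I-P)$ is available exactly, because every entry of $\Pi_1$ is $1/|V|$. It remains to approximate $e^{-tL}P$. Functions of $L$ are taken on the range of $P$ from now on.

*Step 1: the available matrices.* Put $X_0=P$ and $X_j=(L^+)^jP$ for $1\le j\le h$. Let $D_j$ be the matrix of squared $j$-harmonic distances. Then
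$$(L^+)^j=-\tfrac12(I-\Pi_1)D_j(I-\Pi_1).$$
The row sums of $D_j$ are determined by round one, and the given eigenspaces can be subtracted. So $X_j(u,v)$ is determined by the triple $(\chi^{(1)}(u),\chi^{(1)}(v),\psi(u,v))$ and the multiset of colors in round one.

Any color of round three determines the multiset of these triples. It therefore determines the Gram matrix $(\operatorname{tr}X_iX_j)_{0\le i,j\le h}$. Consequently, a linear combination of the $X_j$ whose coefficients depend only on this Gram matrix is a three-round readout.

*Step 2: a rational approximation with one pole.* Put $s=\min(2\Delta,m/t)$, and let $\Gamma$ be the positively oriented circle $|z+s|=s/2$. We construct a polynomial $R$ in $y=s/(x+s)$, without constant term, such that
$$|R(x)-e^{-tx}|\le2e^{-m}\ \text{ on }[0,2\Delta],\qquad |R|\le e^{C_1m}\ \text{ on }\Gamma. \tag{1}$$

We have $e^{-tx}=f(y)$ for $f(y)=\exp(-ts(1/y-1))$. Since $|f|\le e^m$ when $\operatorname{Re}y>0$, the Taylor coefficients of $f$ at $1$ have modulus at most $e^m$. Its Taylor polynomial $f_N$ of degree $N$ thus satisfies
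$$|f-f_N|\le3e^m(3/4)^N\ \text{ on }[\tfrac14,1],\qquad |f_N|\le(N+1)e^m\ \text{ on }[0,1].$$
Let $B_N(y)=\sum_{i\ge3N/8}\binom Ni y^i(1-y)^{N-i}$, which maps $[0,1]$ into itself. By Hoeffding's inequality, $B_N\le e^{-N/32}$ on $[0,\frac14]$ and $1-B_N\le e^{-N/32}$ on $[\frac12,1]$.

Set $R=f_NB_N$, with $N$ a large constant times $m$, rounded up. If some $x\in[0,2\Delta]$ has $y<\frac12$, then $s<2\Delta$. In that case $ts=m$ and $f(y)\le e^{-m}$. The first bound in (1) follows by considering the ranges $y<\frac14$, $\frac14\le y<\frac12$ and $y\ge\frac12$ separately. On $\Gamma$ we have $|y|=2$, so $|R|\le e^m3^{N+1}5^N$, which gives the second bound.

*Step 3: least squares.* For $z\in\Gamma$, let $\rho_z$ minimize $\|\rho(L)P\|_F$ over complex polynomials $\rho$ in $1/x$ of degree at most $h$ with $\rho(z)=1$. This problem depends only on the Gram matrix.

If that matrix is nonsingular, the minimizer is unique and continuous in $z$. If it is singular, take a nonzero polynomial of least degree with $\rho(L)P=0$. Its zeros are positive eigenvalues, so it can be normalized at each $z\in\Gamma$. This also gives a continuous choice.

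To bound the minimum, put $k=\lfloor h/2\rfloor$ and $a=(\max(p,k)/3n)^2$, and consider
$$\rho(x)=T_k(1-2a/x)\prod_{\lambda}(1-\lambda/x).$$
The product runs over the eigenvalues below $a$ on the range of $P$. By Lemma A.1 there are none if $p\ge k$, and at most $k$ otherwise. So $\rho$ has degree at most $h$. It vanishes at these eigenvalues and has modulus at most $1$ for $x\ge a$. Hence $\|\rho(L)P\|_F\le\sqrt n$.

The Chebyshev factor is also a product of terms $1-x_i/x$ with $x_i>0$. On $\Gamma$ we have $\operatorname{Re}(-1/z)\ge2/(3s)$, so $|1-x_i/z|\ge1+2x_i/(3s)$ and $|1-\lambda/z|\ge1$. Thus
$$|\rho(z)|\ge T_k\big(1+\tfrac{4a}{3s}\big)\ge\tfrac12\big(1+\sqrt{a/s}\big)^k,$$
and therefore
$$\|\rho_z(L)P\|\le2\sqrt n\,\big(1+\sqrt{a/s}\big)^{-k}. \tag{2}$$

*Step 4: the readout.* The function $g_z(x)=(1-\rho_z(x))/(x-z)$ is a polynomial in $1/x$ of degree at most $h$, since
$$\frac{z^{-j}-x^{-j}}{x-z}=\sum_{i=1}^jx^{-i}z^{i-j-1}.$$
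By Step 1, the real part of
$$Y=\frac1{2\pi i}\oint_\Gamma R(z)\,g_z(L)P\,dz$$
is a readout. The function $R$ vanishes at infinity and has its only pole at $-s$. So $R(x)=\frac1{2\pi i}\oint_\Gamma R(z)(x-z)^{-1}dz$ for $x\ge0$, and
$$R(L)P-Y=\frac1{2\pi i}\oint_\Gamma R(z)\,\rho_z(L)(L-z)^{-1}P\,dz.$$
The circle has radius $s/2$, and $\|(L-z)^{-1}\|\le2/s$ on it. By (1) and (2),
$$\|R(L)P-Y\|\le2\sqrt n\,e^{C_1m}\exp\Big(-\tfrac k2\min\big(1,\sqrt{a/s}\big)\Big).$$
Condition 3 makes both $k$ and $k\sqrt{a/s}\ge c\,h(p+h)/(n\sqrt s)$ at least a large multiple of $m$. Since $n\le e^m$, the right side is at most $e^{-m}$. Taking real parts does not increase the error, and (1) completes the proof. ∎

## Appendix B. Graphs That a Mixture Cannot Distinguish

This appendix proves Theorem 4.2. Its constants are absolute and are not optimized.

### B.1 Preliminaries

**Signed lifts.** Let $B$ be a connected graph with edge signs $\epsilon_{uv}=\pm1$ and a nonempty set of ***marked*** vertices. Suppose marked vertices have degree two and all others have degree three.

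The ***lift*** of $B$ has vertex set $V_B\times\{\pm1\}$. It has the edges $(u,i)(v,\epsilon_{uv}i)$ for every edge $uv$, and the edge $(v,1)(v,-1)$ for every marked $v$. It is simple, connected and cubic.

On functions that are even in the second coordinate, the Laplacian $L$ of the lift acts as the unsigned Laplacian $L_B$. On odd functions it acts as the matrix $M$ with quadratic form
$$f^TMf=\sum_{uv\in E_B}(f(u)-\epsilon_{uv}f(v))^2+2\sum_{v\text{ marked}}f(v)^2. \tag{3}$$
So for every real function $\phi$,
$$\phi(L)\big((u,i),(v,j)\big)=\tfrac12\big[\phi(L_B)(u,v)+ij\,\phi(M)(u,v)\big]. \tag{4}$$

**Strings.** ***Blob $0$*** is $K_4$ with one edge subdivided, and ***blob $1$*** is $K_{3,3}$ with one edge subdivided. They have five and seven vertices. A blob is attached to the rest of a graph by one edge at its subdivision vertex $o$.

A ***$j$-bead*** is a vertex with a private copy of blob $j$ attached. A ***string*** is a path each of whose vertices is either a bead or marked. Its edges are positive, and each of its two ends will receive one further edge.

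To ***eliminate*** vertices means to take the corresponding Schur complement of $M+sI$. The block of $M$ on blob $j$ is $Q_j=L_{\mathrm{blob}}+1_o1_o^T$. It is positive definite and satisfies $Q_j^{-1}1_o=\mathbf 1$. Eliminating the blob leaves the diagonal entry $2+\mu_j(s)$ at its bead, where
$$\mu_j(s)=s+1-1_o^T(Q_j+s)^{-1}1_o=s-\sum_{k\ge1}(-s)^k\,1_o^TQ_j^{-k}\mathbf 1. \tag{5}$$
The series converges near $0$. In particular, $\mu_0=6s+O(s^2)$ and $\mu_1=8s+O(s^2)$. We call $\mu_j$ the ***load*** of a $j$-bead. A marked vertex has diagonal entry $2+(s+2)$, so its load is $s+2$.

Suppose part of $B$ hangs from a vertex by a single edge. Eliminating that part changes the edge's contribution to the diagonal from $1$ to a value $Y(s)$, the ***admittance*** of the part. A blob has admittance $\mu_j-s$. Putting a vertex of load $\mu$ in front of a part transforms the admittance by
$$Y\mapsto\frac{Y+\mu}{Y+1+\mu},\qquad\text{with matrix}\quad K(\mu)=\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&\mu\\0&1\end{pmatrix}. \tag{6}$$
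For $s\ge0$, loads are nonnegative, admittances lie in $[0,1]$, and this map is increasing. The ***transfer matrix*** of a string is the ordered product of the matrices $K(\mu)$ of its vertices. It has determinant $1$.

### B.2 Two Strings That Agree to High Order

**Lemma B.1.** *For $\ell\ge2$ and $q\ge0$, there are strings $\mathcal T_0,\mathcal T_1$ of length at most $Cg\ell(q+1)$ such that:*

1. *$\mathcal T_j$ begins with $\ell$ consecutive $j$-beads;*
2. *each string ends in a marked vertex and has no run of more than $Cg\ell$ beads;*
3. *their transfer matrices are congruent modulo $s^q$.*

*Proof.* If $q=0$, take $\ell$ $j$-beads followed by a marked vertex.

Let $q\ge1$, and let $\gamma$ be a positive integer chosen below. Turn a binary word of length $\gamma q$ into a string by replacing each letter $j$ with $\ell$ $j$-beads and inserting a marked vertex after every $\gamma$ letters. The string has length $J=\gamma q\ell+q$ and has $q$ marked vertices.

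Put $\nu=\det Q_0\det Q_1$ and $s=\nu z$. By (5), every load is a power series in $z$ with integer coefficients. The same is then true of every entry of the transfer matrix.

For a small constant $c$, on the disc $|z|\le c/J^2$ the loads are analytic, $|\mu_j|\le J^{-2}$, and $|s+2|\le3$. Give $\mathbb C^2$ the norm $\max(J|\xi_1|,|\xi_2|)$. The two factors in (6) have operator norms at most $1+1/J$ and $1+J|\mu|$. So the transfer matrix has norm at most
$$(1+1/J)^{2J}(1+3J)^q\le e^2(4J)^q,$$
and each entry has modulus at most $J$ times this.

By Cauchy's estimate, the coefficients of $z^0,\dots,z^{q-1}$ in the four entries are integers of modulus at most $J^{Cq}$. Hence there are at most $J^{C'q^2}$ possible transfer matrices modulo $z^q$.

Choose $\gamma=\lceil C''q\log((q+1)\ell)\rceil$ with $C''$ large. Since $J\le2\gamma q\ell$, we get $2^{\gamma q}>J^{C'q^2}$. So two different words have congruent transfer matrices.

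Delete from both strings everything before the first letter at which the words differ. The deleted part has determinant $1$, so its matrix is invertible over the power series ring and the congruence survives. The remaining strings are $\mathcal T_0$ and $\mathcal T_1$. ∎

### B.3 The Graphs

Put $r=2m+1$. The graph $B$ consists of $r$ ***links***, arranged in a ring. Link $i$ is built as follows.

- It has two ***ports*** $x_i,y_i$ and two ***centers*** $c_i^0,c_i^1$.
- Each port is joined to each center through a ***wire***, which is a string of $\ell$ $0$-beads.
- A ***tail*** hangs from each center $c_i^j$. It consists of $\mathcal T_j$, attached by its first vertex, followed by a copy of blob $0$.
- In link $1$ only, both tails have $N+1$ extra marked vertices just before that final blob.

The links are joined by the ***connecting edges*** $y_ix_{i+1}$, with indices modulo $r$. In each link, the edge from $c_i^1$ into its wire toward $y_i$ is negative. The edge $y_rx_1$ has sign $\sigma$. All other edges are positive.

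For $\sigma=\pm$, let $G_\sigma$ be the lift and $M_\sigma$ the matrix in (3).

To choose $N$, delete the connecting edges and, in each tail, the edge following each marked vertex other than the last. Every resulting component contains a marked vertex and has at most $\beta=\lceil Cg\ell\rceil$ vertices, whatever $N$ is. Set $N=10(p+1)\beta$. The graphs $G_\pm$ then have the size claimed in Theorem 4.2.

**Lemma B.2.** *We have $M_\sigma\succeq\beta^{-2}I$, and $L_B$ has at least $p$ distinct eigenvalues below $\beta^{-2}$.*

*Proof.* Join a vertex $u$ to a marked vertex by a path inside its component. By Cauchy–Schwarz, $f(u)^2$ is at most $\beta$ times the component's contribution to (3). Summing over $u$ gives $\|f\|^2\le\beta^2f^TM_\sigma f$.

Let $v_0,\dots,v_N$ be the extra marked vertices of one tail. For $1\le j<N$, put $\varphi_j(v_k)=\sin(\pi jk/N)/\sin(\pi j/N)$, and put $\varphi_j=0$ elsewhere. These vectors are orthogonal. With $\omega_j=2-2\cos(\pi j/N)$, they satisfy
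$$L_B\varphi_j=\omega_j\varphi_j-1_{v_0}+(-1)^j1_{v_N}.$$
The boundary terms cancel for $\varphi=\varphi_j-\varphi_{j+2}$, so
$$\big\|\big(L_B-\tfrac{\omega_j+\omega_{j+2}}2\big)\varphi\big\|=\tfrac{\omega_{j+2}-\omega_j}2\,\|\varphi\|.$$
Thus $L_B$ has an eigenvalue in $[\omega_j,\omega_{j+2}]$. For $j=1,4,\dots,3p-2$ these intervals are disjoint, and they lie below $(3\pi p/N)^2<\beta^{-2}$. ∎

**Reduction to the ports.** For $s>0$, define $\theta>0$ by $2\cosh\theta=2+\mu_0(s)$. Eliminating a wire amounts to inverting a tridiagonal matrix with diagonal $2\cosh\theta$. The wire then contributes $a$ to the diagonal at its port and at its center, and $-b$ between them, where
$$a=1-\frac{\sinh\ell\theta}{\sinh(\ell+1)\theta},\qquad b=\frac{\sinh\theta}{\sinh(\ell+1)\theta}.$$
For the wire with a negative edge, $-b$ becomes $b$. Both $a$ and $b$ are rational in $s$ and equal $1/(\ell+1)$ at $s=0$. Superadditivity of $\sinh$ gives $0<b\le a$.

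Let $Y_i^j$ be the admittance of the tail at $c_i^j$. Once the wires and tails are eliminated, that center has diagonal entry $d_i^j=s+2a+Y_i^j$. Eliminate the centers too, and put
$$\alpha_i=s+2a-b^2\Big(\frac1{d_i^0}+\frac1{d_i^1}\Big),\qquad \tau_i=b^2\Big(\frac1{d_i^0}-\frac1{d_i^1}\Big). \tag{7}$$
The resulting matrix on the $2r$ ports is $S_\sigma=S^0_\sigma-Z$. The matrix $Z$ has the entry $\tau_i$ at $(x_i,y_i)$ and $(y_i,x_i)$, and is zero elsewhere. The matrix $S_\sigma^0$ is block diagonal, with block
$$\begin{pmatrix}1+\alpha_i&-\epsilon_i\\-\epsilon_i&1+\alpha_{i+1}\end{pmatrix}\quad\text{on }\{y_i,x_{i+1}\},$$
where $\epsilon_r=\sigma$ and the other $\epsilon_i$ equal $1$.

The two tails of a link apply congruent transfer matrices to the same final admittance. The denominators of the resulting fractions are at least $1$ at $s=0$. Hence $Y_i^0\equiv Y_i^1\pmod{s^q}$, and so
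$$Z\equiv0\pmod{s^q}. \tag{8}$$

### B.4 Proof of Theorem 4.2, Part 1

Since $r$ is odd, any two links are joined by a unique shortest arc of the ring. Put $\eta(u,v)=-1$ if the arc between the links of $u$ and $v$ uses $y_rx_1$, and $\eta(u,v)=1$ otherwise. In particular, $\eta=1$ within a link.

**Lemma B.3.** *For every integer $k$ with $-mq\le k\le m\ell$, we have $M_-^k(u,v)=\eta(u,v)M_+^k(u,v)$.*

*Proof.* Define the displacement of a walk as its number of forward crossings of connecting edges minus its number of backward crossings. By unrolling the ring we see the following.

$(\ast)$ A walk from $u$ to $v$ with displacement of modulus at most $m$ crosses $y_rx_1$ an odd number of times exactly when $\eta(u,v)=-1$.

Let $0\le k\le m\ell$. Expand $M_\sigma^k(u,v)$ as a sum over walks of length $k$, allowing pauses. A walk with displacement of modulus greater than $m$ passes through $m$ whole links, and so has length greater than $m\ell$. Thus $(\ast)$ applies to every term.

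For negative powers we may assume $q\ge1$. Block inversion gives
$$(M_\sigma+s)^{-1}=X+US_\sigma^{-1}U^T.$$
Here $X$ is the inverse of the non-port block, padded with zeros. The matrices $X$ and $U$ do not depend on $\sigma$, and their entries between different links vanish.

Since $M_\sigma$ is positive definite, all these matrices are power series in $s$. The same holds for $(S_\sigma^0)^{-1}$, because each block of $S^0_\sigma$ is a principal submatrix of $S_\sigma$. By (8),
$$S_\sigma^{-1}\equiv\sum_{j=0}^{m-1}\big((S_\sigma^0)^{-1}Z\big)^j(S_\sigma^0)^{-1}\pmod{s^{mq}}.$$
Each term has at most $m$ factors $(S_\sigma^0)^{-1}$. Each such factor crosses at most one connecting edge, while $Z$ stays inside a link. Changing $\sigma$ only negates the entries of $(S_\sigma^0)^{-1}$ that cross $y_rx_1$. So $(\ast)$ gives
$$(M_-+s)^{-1}(u,v)\equiv\eta(u,v)\,(M_++s)^{-1}(u,v)\pmod{s^{mq}}.$$
The coefficient of $(-s)^{j-1}$ in $(M_\sigma+s)^{-1}$ is $M_\sigma^{-j}$, which proves the lemma. ∎

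By Lemma B.2 and (4), the first $p$ eigenvalues of $G_\sigma$ come only from $L_B$. Their projections depend neither on $\sigma$ nor on the second coordinates of the vertices.

Next apply (4) and Lemma B.3 to $W^k$ for $k\le m\ell$, and to $(L^+)^k$ for $k\le mq$. Their diagonal entries also depend neither on $\sigma$ nor on the second coordinate. For every channel of $\psi$ we obtain
$$\psi_{G_-}\big((u,i),(v,j)\big)=\psi_{G_+}\big((u,\eta(u,v)i),(v,j)\big), \tag{9}$$
and both sides depend on $i,j$ only through $ij$.

So for fixed $u$ and $v$, the multiset $\{\!\!\{\psi_{G_\sigma}((u,i),(v,j)):i=\pm1\}\!\!\}$ is independent of $j$ and $\sigma$. By induction on the round, the color of $(v,j)$ in $G_\sigma$ depends only on $v$. The graphs are therefore indistinguishable. ∎

### B.5 Proof of Theorem 4.2, Parts 2 and 3

The eliminated block does not depend on $\sigma$. Hence
$$\Phi(s):=\log\det(M_-+s)-\log\det(M_++s)=\log\det S_--\log\det S_+.$$
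We show that $\Phi$ changes appreciably between $s=\ell^{-2}$ and $s=24\ell^{-2}$.

*Step 1: the determinants.* The off-diagonal entries of $S_\sigma$ lie on a cycle of length $2r$. In the Leibniz expansion, only the two permutations going around this cycle depend on $\sigma$. Each contributes $-\sigma\prod_i\tau_i$, so
$$\det S_--\det S_+=4\prod_i\tau_i. \tag{10}$$

Suppose $0<s\le a\le\frac13$. Since $d_i^j\ge2a$ and $b\le a$, equation (7) gives
$$a\le\alpha_i\le3a,\qquad |\tau_i|\le\frac{b^2}{2a}\le\frac{\alpha_i}2.$$
The matrix $S^0_\sigma$ dominates the diagonal matrix with entry $\alpha_i$ at $x_i$ and $y_i$. It follows that $\frac12S_\sigma^0\preceq S_\sigma\preceq\frac32S_\sigma^0$. Each block of $S_\sigma^0$ has determinant $\alpha_i+\alpha_{i+1}+\alpha_i\alpha_{i+1}\in[2a,9a]$. Therefore
$$(a/2)^r\le\det S_\sigma\le(21a)^r. \tag{11}$$

*Step 2: two frequencies.* Fix $\zeta>0$, put $s=\zeta/\ell^2$, and let $\ell\to\infty$. By (5),
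$$\ell\theta\to\sqrt{6\zeta},\qquad \ell a\to\sqrt{6\zeta}\coth\sqrt{6\zeta},\qquad b/a\to1/\cosh\sqrt{6\zeta}.$$
In particular, $s\le a\le\frac13$ for $\zeta\in\{1,24\}$ once $\ell\ge\ell_0$. All limits in this step involve functions of $\ell$ alone, so $\ell_0$ is absolute.

First take $\zeta=1$. Each tail begins with $\ell$ equal beads, followed by a part with admittance in $[0,1]$. The map (6) is increasing, so we may bound the tail by inserting the extreme values $1$ and $0$. With $2\cosh\theta'=2+\mu_1(s)$, this gives
$$Y_i^0\le a,\qquad Y_i^1\ge a':=1-\frac{\cosh(\ell-\frac12)\theta'}{\cosh(\ell+\frac12)\theta'}.$$
Now $\ell a'\to\sqrt8\tanh\sqrt8>2.8$, while $\ell a\to\sqrt6\coth\sqrt6<2.5$. Also $\cosh\sqrt6<6$. For $\ell\ge\ell_0$ we thus have $Y_i^1\ge1.1a$ and $b\ge a/6$, so
$$\tau_i\ge b^2\Big(\frac1{s+3a}-\frac1{s+3.1a}\Big)\ge\frac{b^2}{164a}\ge\frac a{6000}.$$
By (10), (11) and the mean value theorem for the logarithm, $\Phi(\ell^{-2})\ge4\cdot10^{-6r}$.

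Now take $\zeta=24$. Then $b/a\to1/\cosh12$, so $(b/a)^2\le10^{-9}$ for $\ell\ge\ell_0$. The same equations, with $|\tau_i|\le b^2/2a$, give
$$|\Phi(24\ell^{-2})|\le4(b/a)^{2r}\le4\cdot10^{-9r}.$$

Put $\delta=10^{-6r}$. Since $\log24<3.2$, the mean value theorem in the variable $\log s$ gives a point $s\in[\ell^{-2},24\ell^{-2}]$ with $-s\Phi'(s)\ge\delta$. Fix this $s$.

*Step 3: from resolvents to heat kernels.* Put $E(t)=e^{-tM_+}-e^{-tM_-}$ and
$$\bar E=\int_0^\infty se^{-st}E(t)\,dt=s\big[(M_++s)^{-1}-(M_-+s)^{-1}\big].$$
Then $\operatorname{tr}\bar E=-s\Phi'(s)\ge\delta$. So the principal block $\bar E_i$ of some link $i$ has trace at least $\delta/r$. The matrix $\bar E$ has rank at most two, because $M_+-M_-$ does. Hence $\|\bar E_i\|\ge\delta/2r$.

For every $t$ we have $\|E(t)\|\le1$, since $E(t)$ is a difference of positive semidefinite contractions. We also have $|\operatorname{tr}E(t)|\le1$. Indeed, omitting the edge $y_rx_1$ from (3) gives a matrix $M_*\succeq0$, and each $M_\sigma$ is a positive rank-one update of it. By interlacing, $\operatorname{tr}e^{-tM_*}-\operatorname{tr}e^{-tM_\sigma}\in[0,1]$.

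Put $\delta'=\delta/8r$. The probability density $se^{-st}$ has mass at most $2\delta'$ outside the interval
$$\big[\delta'/s,\ \log(1/\delta')/s\big]\subseteq[e^{-Cm}\ell^2,\ Cm\ell^2].$$
So this interval contains a time $t$ with $\operatorname{tr}E(t)\ge\delta/2$, and a time $t'$ with $\|E(t')_i\|\ge2\delta'$.

By (4), $\operatorname{tr}E(t)$ is the difference of the heat traces of $G_+$ and $G_-$. This proves part 2.

For part 3, consider the vertices lying over link $i$. Their colors agree in $G_+$ and $G_-$. By (9), so do the encodings of all pairs of them. Every readout therefore has the same principal submatrix on these vertices in both graphs. By (4), the corresponding submatrices of the two heat kernels at time $t'$ differ in norm by $\|E(t')_i\|\ge2\delta'$. So the readout has error at least $\delta'\ge e^{-Cm}$ on one of the graphs. ∎

## Appendix C. The Product Law

### C.1 Proof of Theorem 4.3

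(a) Let $C_0\ge1$ be the constant of Theorem 4.1. Fix $t$ and put $\ell=\max(1,\sqrt{t/m})$. Suppose condition 2 of that theorem fails. Then $m+w\le\min(2n,3C_0m\ell)$, so $\kappa_m\ge Cn$ implies
$$(m+h)(m+p+h)\ge C\max\Big(\frac{m^2}2,\ \frac{nm}{3C_0\ell}\Big).$$
Take $C$ large compared with $C_0$.

If $h\ge C_0m$, the left side is at most $4h(p+h)$, and condition 3 holds.

If $h<C_0m$, the left side is at most $2C_0m(2C_0m+p)$. The first term of the maximum forces $p\ge2C_0m$. The second then forces $p\ge C_0n/\ell$, and condition 1 holds.

(b) Apply Theorem 4.2 with $q=\lceil h/m\rceil$ and $\ell=\max(\ell_0,\lceil w/m\rceil)$. Its encoding contains $\psi_{p,w,h}$. We have
$$q+1\le\frac{2(m+h)}m,\qquad \ell\le\frac{\ell_0(m+w)}m,\qquad (q+1)\ell\le\frac{2\ell_0\kappa_m}m.$$
The graphs therefore have at most $C\kappa_m\log(2\kappa_m/m)$ vertices. If $h=0$, then $g=1$ and they have at most $C\kappa_m$ vertices. ∎

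### C.2 Proof of Corollary 4.4

Let $d=1,2,2,3$ for the four rows of the table. The definition of capacity gives $\kappa_m\ge m(k/m)^d$, so Theorem 4.3(a) yields the upper bounds.

For the lower bounds, put $m'=\lfloor cm\rfloor\ge1$. For $k\ge m'$ we have $\kappa_{m'}\le12m'(k/m')^d$. Put $\nu=n/m'$ and
$$k=\big\lfloor c'm'(\nu/\log\nu)^{1/d}\big\rfloor,$$
omitting $\log\nu$ in the first two rows.

Choose $c'$ small enough that the hypothesis of Theorem 4.3(b) holds at accuracy $m'$ whenever $k\ge m'$. Then choose $c$ small enough that $\nu\ge1/c$ forces $k\ge m'$, and that $e^{-Cm'}>e^{-m}$. The budget $k$ is then insufficient. ∎

### C.3 Proof of Corollary 4.5

Take $m=p=w=h=k$ in Theorem 4.3(b). Then $\kappa_m=12k$, so the hypothesis holds for $k=\lfloor cn\rfloor$. The two graphs have different heat traces and hence different spectra. EP-WL determines the eigenvalues and their multiplicities $\sum_{u,v}\Pi_i(u,v)^2$, so it distinguishes them. ∎
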